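# On the Value of Transmitter Channel Knowledge in Optical Intensity Channels With Per-Antenna Intensity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much rate an optical intensity channel with per-antenna peak- and average-intensity constraints loses when only the receiver knows the channel matrix. The loss is the gap to capacity of the best fixed input law, in the worst case over all nonnegative matrices and all signal-to-noise ratios. With one photodetector, it is below $1.07$ nats for any number $n_{\rm T}$ of LEDs. With $2\le n_{\rm R}\le n_{\rm T}$ photodetectors, it equals
$$(n_{\rm R}-1)\log\big(\sqrt{\mathsf A}+\log n_{\rm T}\big)+O(n_{\rm R}\log n_{\rm R}),$$
where $\mathsf A$ is the sum of the average-to-peak ratios, with ratios above $1/2$ reflected or clipped according to the type of constraint. For fixed $n_{\rm R}$, a sufficiently dim array therefore suffers only a double-logarithmic loss in $n_{\rm T}$. An explicit input, the sum of a comonotonic signal and independent heavy-tailed signals, attains this law. Refined bounds hold for all array sizes and agree to within a factor $3/2$ and $O(1)$ nats per photodetector. For sufficiently bright arrays the factor $3/2$ is not needed.

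## 1 Introduction

In an intensity-modulated optical link, light emitting diodes (LEDs) send nonnegative signals through nonnegative path gains to a few photodetectors. Each LED has a limited dynamic range, and lighting requirements fix or bound its average brightness. Adding Gaussian noise gives the optical intensity channel (OIC) with per-antenna intensity constraints.

Multiple-input single-output (MISO) and multiple-input multiple-output (MIMO) OICs with a *total* average-intensity constraint are studied in [3]–[5]. For per-antenna constraints, Chen, Li, Zhang, Zhang and Zhou [1] reduced the MISO OIC to a scalar channel. They showed that comonotonic inputs, in which all LEDs rise and fall together, suffice, and they found the capacity at high and low signal-to-noise ratio (SNR). Matrices of rank one and of rank $n_{\rm T}-1$ are treated in [2].

In [1] the transmitter knows the channel. Both the maximum-entropy signal and its greedy decomposition among the LEDs depend on the gains. An array serving mobile or multiple receivers cannot adapt in this way. This raises the question studied here: *how close to capacity can a single input law be on all channels at once?*

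Matrices of full column rank need no transmitter knowledge at high SNR; see [5] and the discussion in [2]. Spatial repetition is known to perform well on fading optical links [6]. Worst-case gaps of a fixed input have been studied for power-constrained additive-noise channels [7], [8] and for discrete channels [9]. To our knowledge, no earlier work determines how the gap of an OIC with per-antenna constraints grows when LEDs outnumber photodetectors.

Several of our tools are borrowed. Two inputs are compared by an inequality of Zamir and Erez [7]. Densities are bounded by Ball's Fourier-analytic use of the Brascamp–Lieb inequality [10], [11], after a change of coordinates due to Lewis [12]. One entropy bound adapts Maurey's sampling method [13]. Cauchy-type tails, and the use of random sparse vectors at all scales to show that such tails are needed, come from $\ell_1$ sketching [14], [15].

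The results are the following.

1. *MISO channels:* One comonotonic input is within $1.07$ nats of capacity for all gains and SNRs; see Theorem 1.
2. *MIMO channels:* We give an explicit input and a converse for all inputs; see Theorems 2 and 3. For fixed $n_{\rm R}$ they determine the worst-case loss up to a constant, uniformly in $n_{\rm T}$ and the intensity constraints; see Corollary 1.
3. *Signaling:* Comonotonic inputs, independent inputs and inputs with log-concave marginals each fail to attain the MIMO law in general; see Proposition 2.

Sec. 2 formulates the problem and Sec. 3 collects tools. The bounds are stated in Sec. 4 and derived in Sec. 5. Sec. 6 treats restricted signaling, and Sec. 7 concludes.

**Table 1: Notation.** Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $\mathsf h(\cdot)$, $\mathsf I(\cdot;\cdot)$ | Differential entropy ($-\infty$ if there is no density), mutual information |
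| $\Vert\cdot\Vert$, $\omega_m$ | Euclidean norm, volume of the unit ball of $\mathbb R^m$ |
| $\mathcal Q(\cdot)$ | Gaussian tail function |
| $O(x)$ | A quantity of modulus at most an absolute constant times $x$ |

## 2 Channel Model, Problem Formulation, and Outline

### 2.1 Channel Model

Write $n=n_{\rm T}\ge2$ and consider
$$\mathbf Y=\mathbb H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I),$$
where $\mathbb H$ is a nonnegative $n_{\rm R}\times n$ matrix and $\mathbf Z$ is independent of $\mathbf X$. Fix $\boldsymbol\alpha\in(0,1)^n$. Following [1], an input $\mathbf X\in[0,1]^n$ is *feasible*

- for the equal-cost channel (EC-OIC) if $\mathbb E[X_k]=\alpha_k$ for all $k$;
- for the bounded-cost channel (BC-OIC) if $\mathbb E[X_k]\le\alpha_k$ for all $k$.

All results below hold for both channels.

### 2.2 Problem Formulation and Simplification

Let $\mathsf C(\mathbb H,\sigma)$ be the supremum of $\mathsf I(\mathbf X;\mathbf Y)$ over feasible inputs. The *loss* of a feasible input and the *value of channel knowledge* are
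$$\Delta(\mathbf X)=\sup_{\mathbb H\ge0,\ \sigma>0}\big\{\mathsf C(\mathbb H,\sigma)-\mathsf I(\mathbf X;\mathbb H\mathbf X+\mathbf Z)\big\},\qquad \Delta^*=\inf_{\mathbf X\text{ feasible}}\Delta(\mathbf X).$$
Throughout,
$$r=\min\{n_{\rm R},n\},\qquad d=r-1 .$$

To treat the two channels together, define
$$(a_k,c_k,\epsilon_k)=\begin{cases}(\alpha_k,\ 0,\ 1), & \alpha_k\le\frac12,\\ (1-\alpha_k,\ 1,\ -1), & \alpha_k>\frac12,\ \text{EC-OIC},\\ (\frac12,\ \frac12,\ 1), & \alpha_k>\frac12,\ \text{BC-OIC},\end{cases}$$
and put $\mathsf A=\sum_ka_k$. Note that $0<a_k\le\frac12$.

**Proposition 1.**

1. If $\mathbf X$ is feasible, then $\tilde X_k=(X_k-c_k)/a_k$ satisfies
$$\mathbb E|\tilde X_k|\le1,\qquad |\tilde X_k|\le1/a_k. \tag{1}$$
2. Let $\mathbf T\in[0,1]^n$ satisfy $\mathbb E[T_k]=a_k$ for all $k$. Put $X_k=T_k$ if $\epsilon_k=1$, and $X_k=1-T_k$ otherwise. Then $\mathbf X$ is feasible. We call it the input *induced* by $\mathbf T$.

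*Proof.* Both claims follow by inspecting the three cases. ∎

### 2.3 Outline of Approach

- *Stage 1:* The loss at every SNR is bounded by a difference of two noiseless entropies.
- *Stage 2:* In suitable receiver coordinates, every feasible input produces entropy at most a constant times $r$.
- *Stage 3:* A signal common to all LEDs fills one direction, because the gains are nonnegative. Independent signals fill the other $d$ directions up to a scale factor, which determines the loss.
- *Stage 4:* For the converse, any $d$ rows of arbitrary sign are embedded in the row space of a nonnegative matrix with $d+1$ rows.
- *Stage 5:* Sparse random rows force the term $\log n$, and dense random rows force the square-root term.

## 3 Preliminaries

### 3.1 Entropy and Moments

**Lemma 1.** For a random vector $\mathbf R\in\mathbb R^m$ and a real random variable $R$,
$$\mathsf h(\mathbf R)\le\log\omega_m+m\log\big(e\,\mathbb E\|\mathbf R\|\big)\le m\log\frac{12\,\mathbb E\|\mathbf R\|}{\sqrt m}, \tag{2}$$
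$$\mathsf h(R)\le2+2\log\mathbb E|R|^{1/2}. \tag{3}$$

*Proof.* Apply Gibbs' inequality with the weights $e^{-\lambda\|\mathbf x\|}$ and $e^{-\lambda|x|^{1/2}}$, whose integrals are $m!\,\omega_m\lambda^{-m}$ and $4\lambda^{-2}$. Optimize $\lambda$, and use $m!\le m^m$ and $\omega_m\le(2\pi e/m)^{m/2}$. ∎

### 3.2 Comparison of Two Inputs

**Lemma 2** ([7]). For independent $\mathbf S,\mathbf W,\mathbf Z$,
$$\mathsf I(\mathbf S;\mathbf S+\mathbf Z)\le\mathsf I(\mathbf W;\mathbf W+\mathbf Z)+\mathsf I(\mathbf S;\mathbf S+\mathbf W).$$

*Proof.* Let $\mathbf O=\mathbf S+\mathbf W+\mathbf Z$. The left side equals
$$\mathsf I(\mathbf S;\mathbf O|\mathbf W)\le\mathsf I(\mathbf S,\mathbf W;\mathbf O)=\mathsf I(\mathbf S;\mathbf O)+\mathsf I(\mathbf W;\mathbf W+\mathbf Z).$$
Now apply data processing to $\mathsf I(\mathbf S;\mathbf O)$. ∎

### 3.3 Decompositions of the Identity

**Lemma 3** (Lewis [12]). If $\mathbf v_1,\dots,\mathbf v_n$ span $\mathbb R^r$, there are an invertible matrix $\mathbb K$, unit vectors $\mathbf u_k$ and weights $w_k\ge0$ with
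$$\mathbb K\mathbf v_k=w_k\mathbf u_k,\qquad \sum_kw_k\mathbf u_k\mathbf u_k^{\mathsf T}=\mathbb I .$$
In particular, $\sum_kw_k=r$.

*Proof.* The function $\sum_k\|\mathbb K\mathbf v_k\|-\log|\det\mathbb K|$ attains its minimum. The identity expresses stationarity under $\mathbb K\mapsto(\mathbb I+t\mathbb M)\mathbb K$ for every $\mathbb M$. ∎

**Lemma 4** (Geometric Brascamp–Lieb inequality [10]). Let $\mathbf e_k\in\mathbb R^d$ be unit vectors and let $p_k>0$ satisfy $\sum_kp_k\mathbf e_k\mathbf e_k^{\mathsf T}=\mathbb I$. For integrable $f_k\ge0$,
$$\int_{\mathbb R^d}\prod_kf_k(\mathbf e_k^{\mathsf T}\mathbf t)^{p_k}\,\mathrm d\mathbf t\le\prod_k\Big(\int_{\mathbb R}f_k\Big)^{p_k}.$$

The hypothesis of Lemma 4 forces $p_k\le1$ and $\sum_kp_k=d$.

## 4 Bounds on the Loss and Asymptotic Characteristics

### 4.1 MISO Channels

Let $U$ be uniform on $[-1,1]$.

**Theorem 1.** If $n_{\rm R}=1$, the comonotonic input induced by $T_k=a_k(1+\epsilon_kU)$ has loss at most
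$$\tfrac12\log\big(e^2+4e/\pi^2\big)<1.07\ \text{nats}.$$

*Proof.* Let $h_k$ be the gains and $\rho=\sum_kh_ka_k$. By (1) and (2), every feasible input gives
$$e^{\mathsf h(Y)}\le2e\big(\rho+\sigma\sqrt{2/\pi}\big).$$
The stated input produces $\rho U$ plus a constant. For it, the entropy power inequality gives $e^{\mathsf h(Y)}\ge\sqrt{4\rho^2+2\pi e\sigma^2}$. By Cauchy–Schwarz, the ratio of the two bounds is at most $\sqrt{e^2+4e/\pi^2}$. ∎

**Remark 1.** The per-antenna form of the constraints is essential. Suppose it is replaced by $\sum_k\mathbb E[X_k]\le\alpha\le\frac12$. Then some LED has mean at most $\alpha/n$. If the receiver sees only that LED, comparison with a uniform input on $[0,2\alpha]$ and (2) give a loss of at least $\log n-1$.

### 4.2 MIMO Channels

From now on $d\ge1$. Define
$$\mathsf L=\log\frac{en}{d},\qquad \ell_k=\min\Big\{d,\ \mathsf L,\ \log\frac e{a_k}\Big\},\qquad \mathsf B=\frac1d\sum_{k=1}^na_k\ell_k .$$
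Then $\mathsf L\ge1$, $\ell_k\ge1$, $a_k\ell_k\le1$ and $\mathsf A/d\le\mathsf B\le\mathsf A$.

**Definition 1** (Blind input). Let $b_k=\max\{a_k,d/n\}$. Take the following mutually independent variables:

- $U$, $U_k'$ and $U_k''$, uniform on $[-1,1]$;
- $P_k$, with density $1/(\mathsf Lt^2)$ on $[1,2/b_k]$ and its remaining mass at $0$;
- $F_k$, equal to $1/b_k$ with probability $b_k/2$ and to $0$ otherwise.

Put $\xi_k=P_k+F_k+U_k'+U_k''-\mathbb E[P_k+F_k]$. The blind input $\mathbf X^*$ is induced by
$$T_k=a_k\Big(1+\frac{\epsilon_kU+\xi_k}{9}\Big).$$

We have $\mathbb E[P_k]=\log(2/b_k)/\mathsf L\le1$ and $\mathbb E[F_k]=\frac12$. Hence $-\frac92\le\epsilon_kU+\xi_k\le3+3/a_k$, so $T_k\in[0,1]$ and $\mathbf X^*$ is feasible. Up to a constant,
$$9\tilde X_k^*=U+\epsilon_k\xi_k. \tag{4}$$

**Theorem 2** (Achievability).
$$\Delta(\mathbf X^*)\le d\log\Big(\sqrt{\mathsf B}+\mathsf L\sqrt{\min\{d,\mathsf L\}}\Big)+24d .$$

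*Proof.* See Sec. 5.1. ∎

**Theorem 3** (Converse). Every feasible input satisfies
$$\Delta(\mathbf X)\ge d\log\big(\sqrt{\mathsf B}+\mathsf L\big)-20d .$$

*Proof.* See Sec. 5.2. ∎

### 4.3 Asymptotic Characteristics

**Corollary 1.** For all $n>d\ge1$ and all $\boldsymbol\alpha$:

1. $\Delta^*=d\log\big(\sqrt{\mathsf A}+\log n\big)+O(d\log 2d)$.
2. If $\mathsf B\ge\mathsf L^2\min\{d,\mathsf L\}$, then $\Delta^*=\frac d2\log\mathsf B+O(d)$.
3. With $\mathsf D=d\log(\sqrt{\mathsf B}+\mathsf L)$, we have $\mathsf D-20d\le\Delta^*\le\frac32\mathsf D+24d$.
4. If the peak constraints are removed, then $\Delta^*=d\log\log n+O(d\log2d)$ for any positive average intensities.

*Proof.* Claim 1 follows from the two theorems, $\mathsf A/d\le\mathsf B\le\mathsf A$, and $\frac{\log n}{1+\log d}\le\mathsf L\le3\log n$. Claim 2 is immediate. Claim 3 uses $\sqrt{\mathsf B}+\mathsf L^{3/2}\le(\sqrt{\mathsf B}+\mathsf L)^{3/2}$.

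For Claim 4, rescale the inputs so that $a_k=1/(2n)$. Then $\mathsf B\le\frac12$ and $\ell_k<\log(e/a_k)$ for every $k$. Sec. 5.1 uses the peak bound on the competing input only at indices with $\ell_k=\log(e/a_k)$, so Theorem 2 remains valid. The converse (9) below does not use the peak bound. ∎

For example, fix $n_{\rm R}\ge2$ and let all $\alpha_k=\alpha\le\frac12$. Up to a bounded term, each photodetector after the first costs $\frac12\log(n\alpha)$ nats if $n\alpha\ge\log^2n$, and $\log\log n$ nats otherwise.

## 5 Derivation of the Bounds

### 5.1 Proof of Theorem 2

Let $\mathbf X$ be feasible and independent of $\mathbf X^*$. By Lemma 2,
$$\mathsf I(\mathbf X;\mathbb H\mathbf X+\mathbf Z)-\mathsf I(\mathbf X^*;\mathbb H\mathbf X^*+\mathbf Z)\le\mathsf I\big(\mathbf X;\mathbb H(\mathbf X+\mathbf X^*)\big).$$
The right side depends only on the row space of $\mathbb H$ and cannot decrease when that space grows. After deleting dependent rows and appending coordinate vectors, we may assume that $\mathbb H$ has exactly $r$ linearly independent nonnegative rows.

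Apply Lemma 3 to $\mathbf v_k=\sqrt{\ell_k}\,a_k\mathbf h_k$, where $\mathbf h_k$ is the $k$-th column of $\mathbb H$. Define
$$\Phi(\mathbf y)=\sum_kw_k\ell_k^{-1/2}y_k\mathbf u_k,$$
so that $\mathbb K\mathbb H(\mathbf X-\mathbf c)=\Phi(\tilde{\mathbf X})$. We must bound
$$\mathsf h\big(\Phi(\tilde{\mathbf X}+\tilde{\mathbf X}^*)\big)-\mathsf h\big(\Phi(\tilde{\mathbf X}^*)\big). \tag{5}$$

**Lemma 5.** If $\mathbf V$ satisfies (1) and $\mathbf S=\Phi(\mathbf V)$ has a bounded density, then $\mathsf h(\mathbf S)\le7r$.

*Proof.* We approximate $\mathbf S$ by a random sample that reveals little information. Let $\mathcal K=\{k:\ell_k<d,\ w_k>0\}$ and $q_k=w_k/\ell_k$. Given $\mathbf V$, draw independent integers $N_k$, $k\in\mathcal K$, where $N_k$ is $\operatorname{sgn}(V_k)$ times a Poisson variable of mean $q_k|V_k|$. Put
$$\hat{\mathbf S}=\sum_{k\in\mathcal K}\sqrt{\ell_k}\,N_k\mathbf u_k .$$

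The conditional mean of $\hat{\mathbf S}$ is the part of $\Phi(\mathbf V)$ indexed by $\mathcal K$. The mean squared deviation from it is $\sum_{\mathcal K}\ell_kq_k\mathbb E|V_k|\le r$. The remaining part of $\Phi(\mathbf V)$ has expected norm at most $r/\sqrt d\le\sqrt{2r}$. Thus $\mathbb E\|\mathbf S-\hat{\mathbf S}\|\le(1+\sqrt2)\sqrt r$, and (2) gives $\mathsf h(\mathbf S-\hat{\mathbf S})\le4r$.

The channel from $\mathbf V$ to $\mathbf N$ is memoryless, so $\mathsf I(\mathbf V;\mathbf N)\le\sum_{\mathcal K}\mathsf I(V_k;N_k)$. There are two cases.

- *Case $\ell_k=\log(e/a_k)$.* Take as reference law a Poisson variable of mean $q_k$ with a fair random sign. Given $V_k=v$, the relative entropy of $N_k$ from this law is at most
$$q_k|v|\log2+q_k\big(|v|\log|v|-|v|+1\big)\le q_k\big(|v|\log(1/a_k)+1\big).$$
Averaging gives $\mathsf I(V_k;N_k)\le q_k\ell_k=w_k$.
- *Case $\ell_k=\mathsf L$.* Gibbs' inequality with weights $e^{-\mathsf L|j|}$, $j\in\mathbb Z$, bounds the entropy of $N_k$, and hence $\mathsf I(V_k;N_k)$, by
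$$\mathsf Lq_k+\frac{2e^{-\mathsf L}}{1-e^{-\mathsf L}}\le w_k+\frac{2d}n .$$

Therefore $\mathsf I(\mathbf V;\mathbf N)\le3r$, and
$$\mathsf h(\mathbf S)=\mathsf I(\mathbf S;\mathbf N)+\mathsf h(\mathbf S|\mathbf N)\le\mathsf I(\mathbf V;\mathbf N)+\mathsf h(\mathbf S-\hat{\mathbf S})\le7r. \qquad∎$$

**Lemma 6.** For $0<p\le1$, the characteristic function $\phi_k$ of $\xi_k$ satisfies
$$\int_{\mathbb R}|\phi_k(ps)|^{1/p}\,\mathrm ds\le7\sqrt{b_k/p}+202\,\mathsf L .$$

*Proof.* See Appendix A. ∎

We now bound the density of $\Phi(\tilde{\mathbf X}^*)$. By (4), up to a constant,
$$9\Phi(\tilde{\mathbf X}^*)=U\mathbf v+\mathbf W,\qquad \mathbf v=\Phi(\mathbf 1),\qquad \mathbf W=\sum_kw_k\ell_k^{-1/2}\epsilon_k\xi_k\mathbf u_k .$$

*The common direction.* Let $\boldsymbol\theta$ be the unit vector in the direction of $\mathbb K^{-\mathsf T}\mathbf 1$. Since $\mathbb H\ge0$, every $w_k\boldsymbol\theta^{\mathsf T}\mathbf u_k$ is nonnegative. Hence
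$$\|\mathbf v\|\ge\boldsymbol\theta^{\mathsf T}\mathbf v\ge d^{-1/2}\sum_kw_k(\boldsymbol\theta^{\mathsf T}\mathbf u_k)^2=d^{-1/2}. \tag{6}$$

*The other directions.* Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\mathbf v^\perp$. Put $p_k=w_k\|\Pi\mathbf u_k\|^2$, discard the indices with $p_k=0$, and let $\mathbf e_k=\Pi\mathbf u_k/\|\Pi\mathbf u_k\|$. Then $\sum_kp_k\mathbf e_k\mathbf e_k^{\mathsf T}$ is the identity of $\mathbf v^\perp$, and
$$\Pi\mathbf W=\sum_kp_k\tau_k\epsilon_k\xi_k\mathbf e_k,\qquad \tau_k=\frac{1}{\sqrt{\ell_k}\,\|\Pi\mathbf u_k\|}\ge\ell_k^{-1/2}.$$
Apply Lemma 4 with $f_k(s)=|\phi_k(p_k\tau_ks)|^{1/p_k}$, then Lemma 6, then the weighted AM–GM inequality. The characteristic function of $\Pi\mathbf W$ has $L^1$ norm at most
$$\prod_k\Big[\sqrt{\ell_k}\big(7\sqrt{b_k/p_k}+202\,\mathsf L\big)\Big]^{p_k}\le\Big[\frac7d\sum_k\sqrt{p_kb_k\ell_k}+202\,\mathsf L\sqrt{\min\{d,\mathsf L\}}\Big]^d .$$
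By Cauchy–Schwarz and $b_k\le a_k+d/n$,
$$\frac1d\sum_k\sqrt{p_kb_k\ell_k}\le\sqrt{\mathsf B+\mathsf L}\le\sqrt{\mathsf B}+\mathsf L .$$
Write $\Lambda=\sqrt{\mathsf B}+\mathsf L\sqrt{\min\{d,\mathsf L\}}$. By Fourier inversion, $\Pi\mathbf W$ has a density bounded by $(209\Lambda/2\pi)^d\le(34\Lambda)^d$.

Given $\mathbf W$, the component of $U\mathbf v+\mathbf W$ along $\mathbf v$ is uniform on an interval of length $2\|\mathbf v\|$. By (6), the density of $U\mathbf v+\mathbf W$ is therefore at most $\sqrt d\,(34\Lambda)^d$. Consequently,
$$-\mathsf h\big(\Phi(\tilde{\mathbf X}^*)\big)\le r\log9+d\log(34\Lambda)+\tfrac12\log d .$$

Lemma 5 now applies to $\mathbf V=(\tilde{\mathbf X}+\tilde{\mathbf X}^*)/2$, so the first term of (5) is at most $(7+\log2)r$. Since $r\le2d$, (5) is at most $d\log\Lambda+24d$. ∎

### 5.2 Proof of Theorem 3

Fix a feasible $\mathbf X$ and label the LEDs so that $a_n\ell_n$ is smallest. Define $\check{\mathbf X}\in\mathbb R^{n-1}$ by $\check X_k=\epsilon_k(X_k-c_k)$. By (1),
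$$\mathbb E[\check X_k^2]\le\mathbb E|\check X_k|\le a_k .$$
We first remove the sign restriction on the gains, at the cost of one LED and one photodetector.

**Lemma 7.** Let $\mathbb G$ be a real $d\times(n-1)$ matrix with rows $\mathbf g_i^{\mathsf T}$. Let $\mathbf T\in[0,1]^{n-1}$ satisfy $\mathbb E[T_k]\le a_k$ and $\mathsf h(\mathbb G\mathbf T)>-\infty$. Then
$$\Delta(\mathbf X)\ge\mathsf h(\mathbb G\mathbf T)-2\sum_{i=1}^d\log\mathbb E|\mathbf g_i^{\mathsf T}\check{\mathbf X}|^{1/2}-5d. \tag{7}$$
The same holds with $\check{\mathbf X}$ replaced by any translate of it.

*Proof.* Define the $r\times n$ matrix $\mathbb M$ by
$$\mathbb M\mathbf x=\Big(x_n+\frac{a_n}n\sum_{k<n}x_k,\ \ \mathbb G\,(\epsilon_kx_k)_{k<n}\Big).$$
Its first row is strictly positive. Adding a large multiple of that row to the others gives a nonnegative matrix $\mathbb H=\mathbb J\mathbb M$ with $\det\mathbb J=1$. If $n_{\rm R}>r$, give the other photodetectors zero gain. For every feasible $\mathbf X^\circ$ and every $\sigma$,
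$$\Delta(\mathbf X)\ge\mathsf h(\mathbb M\mathbf X^\circ)-\mathsf h(\mathbb M\mathbf X+\mathbb J^{-1}\mathbf Z).$$

Let $\mathbf X^\circ$ be induced by $T_k^\circ=a_k+(T_k-\mathbb E[T_k])/2$ for $k<n$ and an independent $T_n^\circ$ uniform on $[0,2a_n]$. The chain rule gives
$$\mathsf h(\mathbb M\mathbf X^\circ)\ge\mathsf h(\mathbb G\mathbf T)-d\log2+\log(2a_n).$$

For the second entropy, subtract $\mathbb M\mathbf c$ and use subadditivity. Apply (2) to the first coordinate, whose noiseless part has absolute mean at most $2a_n$, and (3) to the others. As $\sigma\downarrow0$, the resulting upper bound tends to
$$\log(4ea_n)+2d+2\sum_i\log\mathbb E|\mathbf g_i^{\mathsf T}\check{\mathbf X}|^{1/2}.$$
This proves (7). The last claim holds because entropy is translation invariant. ∎

*Sparse gains.* Choose $d$ disjoint groups $\mathcal J_i\subseteq\{1,\dots,n-1\}$ of size $N=\lfloor(n-1)/d\rfloor$. Suppose real weights $\gamma_k$ satisfy, for every $i$,
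$$\sum_{k\in\mathcal J_i}|\gamma_k|=1,\qquad \mathbb E\Big|\sum_{k\in\mathcal J_i}\gamma_k\check X_k/a_k\Big|^{1/2}\le\eta .$$
Let row $i$ of $\mathbb G$ have entries $\gamma_k/a_k$ on $\mathcal J_i$ and zeros elsewhere. On $\mathcal J_i$ put $T_k=a_k(1+\operatorname{sgn}(\gamma_k)U_i)$, with $U_1,\dots,U_d$ independent and uniform on $[-1,1]$. Outside the groups put $T_k=0$. Then $\mathbb G\mathbf T$ is a translate of $(U_1,\dots,U_d)$, and (7) gives
$$\Delta(\mathbf X)\ge-2d\log\eta-5d. \tag{8}$$

The next lemma supplies such weights, whatever the dependence among the LEDs.

**Lemma 8.** Let $\mathbf V\in\mathbb R^N$ satisfy $\mathbb E|V_k|\le1$ for all $k$, and let $J=1+\lfloor\log_2N\rfloor$. There is a vector $\boldsymbol\gamma$ with $\sum_k|\gamma_k|=1$ and $\mathbb E|\boldsymbol\gamma^{\mathsf T}\mathbf V|^{1/2}\le8/\sqrt J$.

*Proof.* Let $\bar V$ be the modulus of a uniformly chosen coordinate of $\mathbf V$, so that $\mathbb E[\bar V]\le1$. For $0\le j<J$, put $R_j=J2^{-j}\bar V$ and
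$$m_j=2^j\,\mathbb E\min\{R_j^2,R_j^{1/2}\}=J\,\mathbb E\big[\bar V\min\{R_j,R_j^{-1/2}\}\big].$$
Summing two geometric series gives
$$\sum_j\min\{R_j,R_j^{-1/2}\}\le2+\frac1{1-2^{-1/2}}<6 .$$
Hence $m_j\le6$ for some $j$.

For this $j$, let $\boldsymbol\gamma$ have entries $\pm2^{-j}$, with independent fair signs, on a uniformly random set of $2^j$ coordinates, and zeros elsewhere. Split the sum $J\boldsymbol\gamma^{\mathsf T}\mathbf V$ into the terms of modulus at most $1$ and the rest. The first part has second moment at most $m_j$, by orthogonality of the signs. The second has absolute moment of order $\frac12$ at most $m_j$, by subadditivity of the square root. Thus
$$\mathbb E|J\boldsymbol\gamma^{\mathsf T}\mathbf V|^{1/2}\le6^{1/4}+6<8$$
on average over $\boldsymbol\gamma$, and therefore for some realization. ∎

Since $n/d\le N+1\le2^J$, we have $\mathsf L\le2J$. Applying Lemma 8 in each group, (8) yields
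$$\Delta(\mathbf X)\ge d\log\mathsf L-10d. \tag{9}$$

*Dense gains.* Put $\mathsf B'=\frac1d\sum_{k<n}a_k\ell_k$. Our labeling ensures $\mathsf B'\ge\mathsf B/2$.

**Lemma 9.** If $\mathsf B'\ge2^{24}\mathsf L$, then $\Delta(\mathbf X)\ge\frac d2\log\mathsf B'-13d$.

*Proof.* See Appendix B. ∎

If $\mathsf B'<2^{24}\mathsf L$, then $\sqrt{\mathsf B}+\mathsf L\le e^9\mathsf L$, and Theorem 3 follows from (9). Otherwise it follows from (9), Lemma 9 and $\sqrt{\mathsf B}+\mathsf L\le3\max\{\sqrt{\mathsf B'},\mathsf L\}$. ∎

## 6 Signaling Without Channel Knowledge

The blind input combines individual signals, a common signal and heavy tails. None of these features can be dropped in general.

**Proposition 2.** Let $d\ge1$ and let $\mathbf X$ be feasible.

1. If $\mathbf X$ is comonotonic, then $\Delta(\mathbf X)=\infty$.
2. If the $X_k$ are independent, then $\Delta(\mathbf X)\ge(d+1)\log\big(\sqrt{\mathsf A}+\log n\big)-O(d\log2d)$.
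3. If $\operatorname{Var}(X_k)\le Ka_k^2$ for all $k$, then $\Delta(\mathbf X)\ge\frac d2\log\frac n{2Kd}-5d$.

*Proof.* 1) Let the receiver observe only $(X_1,X_2)$, in noise. The support of this pair meets each line $x_1+x_2=s$ at most once, so the pair has no density. By lower semicontinuity of relative entropy with respect to a Gaussian law, the entropy of the two outputs tends to $-\infty$ as $\sigma\downarrow0$. For independent uniform inputs it stays bounded below.

2) Take $r$ disjoint groups of LEDs and weights $\gamma_k$ with $\sum|\gamma_k|=1$ in each group. Let photodetector $i$ see only group $i$, with gains $|\gamma_k|/a_k$. Using the input of Theorem 1 independently in each group gives noiseless output entropy $r\log2$.

First use groups of size $N=\lfloor n/r\rfloor$, with the weights given by Lemma 8 for $\tilde{\mathbf X}$. Subtracting the signal of an independent copy $\mathbf X'$ can only increase each output entropy. The differences $\tilde X_k-\tilde X_k'$ are independent and symmetric, so $\sum|\gamma_k|(\tilde X_k-\tilde X_k')$ has the same law as $\sum\gamma_k(\tilde X_k-\tilde X_k')$. Its absolute moment of order $\frac12$ is at most $16/\sqrt J$. Letting $\sigma\downarrow0$ in (3) gives
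$$\Delta(\mathbf X)\ge r\log J-O(r),\qquad\text{where } J\ge\frac{\log n}{1+\log r}.$$

This suffices if $\mathsf A<r$. If $\mathsf A\ge r$, a greedy choice gives $r$ groups, each with $\sum a_k\ge\mathsf A/(2r)$. Take $\gamma_k$ proportional to $a_k$ in each group. Since $\operatorname{Var}(X_k)\le a_k$, each noiseless output has variance at most $2r/\mathsf A$. Hence also $\Delta(\mathbf X)\ge\frac r2\log(\mathsf A/r)-O(r)$. The two bounds imply the claim.

3) Use the groups of Sec. 5.2, center $\check{\mathbf X}$, and take $\gamma_k=\pm1/N$. Averaging over signs shows that some choice gives second moment at most $K/N$ in each group. Apply (8) with $\eta=(K/N)^{1/4}$ and $N\ge n/(2d)$. ∎

A nonnegative log-concave variable has standard deviation at most its mean. Claim 3 therefore holds with $K=1$ for uniform or truncated-exponential marginals, however they are coupled. For fixed $n_{\rm R}\ge2$ and $\mathsf A\le\log^2n$, such inputs lose order $\log n$, whereas $\mathbf X^*$ loses order $\log\log n$.

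## 7 Conclusion

Under per-antenna intensity constraints, a comonotonic signal serves one receive dimension without channel knowledge at bounded cost. For fixed $n_{\rm R}$, each further dimension costs $\log(\sqrt{\mathsf A}+\log n_{\rm T})$ nats in the worst case, up to a bounded term.

These results have three limitations.

- The constants in Theorems 2 and 3 are large, so the bounds give growth laws and are not numerical estimates for small arrays.
- The converse lets the SNR grow without bound and may use ill-conditioned matrices.
- When $d$ and $n/d$ both grow and the array is dim, the two theorems can differ by $\frac d2\log\min\{d,\mathsf L\}+O(d)$. We have not closed this gap.

## Appendix A: Proof of Lemma 6

Write $b=b_k$. The modulus of $\phi_k$ is at most that of the characteristic function of any independent summand of $\xi_k$.

- *Range $|s|\le b$.* The variable $F_k$ gives
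$$|\phi_k(s)|^2\le1-b\big(1-\tfrac b2\big)\big(1-\cos\tfrac sb\big)\le1-\frac{s^2}{6b}.$$
Hence $|\phi_k(s)|\le e^{-s^2/(12b)}$.
- *Range $b\le|s|\le1$.* The density of $P_k$ is at least $s^2/(4\mathsf L)$ on $[1/|s|,2/|s|]$. Its law therefore contains the uniform law on this interval with weight $|s|/(4\mathsf L)$. The characteristic function of that uniform law has modulus $2\sin\frac12<0.96$ at $s$. Hence $|\phi_k(s)|\le e^{-|s|/(100\mathsf L)}$.
- *Range $|s|\ge1$.* The sum $U_k'+U_k''$ gives $|\phi_k(s)|\le s^{-2}$.

Integrating the three bounds,
$$\int|\phi_k(ps)|^{1/p}\,\mathrm ds\le\sqrt{12\pi b/p}+200\,\mathsf L+\frac2{2-p}\le7\sqrt{b/p}+202\,\mathsf L. \qquad∎$$

## Appendix B: Proof of Lemma 9

All sums run over $k<n$. Let $\mathbf u_k$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $\mathbb G$ have columns $\sqrt{d\ell_k}\,\mathbf u_k$. We prove three bounds on average over $\mathbb G$ and then fix a realization.

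*Step 1: the fixed input adds incoherently.* The columns are independent and centered, so
$$\mathbb E\|\mathbb G\check{\mathbf X}\|^2=\sum d\ell_k\,\mathbb E[\check X_k^2]\le d^2\mathsf B'. \tag{10}$$

*Step 2: an informed input adds coherently.* Let $t_k=\sqrt{\ell_k/(3d)}$, and let $\pi_k$ be the probability that the first coordinate of $\mathbf u_k$ is at least $t_k$. Represent $\mathbf u_k$ as a normalized standard Gaussian vector $\mathbf z$. The event occurs whenever $z_1\ge\sqrt{\ell_k}$ and $\sum_{i\ge2}z_i^2\le2d$. Therefore
$$\pi_k\ge\tfrac12\mathcal Q\big(\sqrt{\ell_k}\big)\ge\frac{e^{-\ell_k/2}}{4\sqrt{2\pi\ell_k}}\ge\frac{e^{1-\ell_k}}{20}\ge\frac{a_k}{20}.$$

Let $\boldsymbol\Theta$ be uniform in the unit ball of $\mathbb R^d$ and independent of $\mathbb G$. Define
$$T_k'=\frac{a_k}{20\pi_k}\,\|\boldsymbol\Theta\|\,\mathbb 1\big\{\mathbf u_k^{\mathsf T}\boldsymbol\Theta\ge t_k\|\boldsymbol\Theta\|\big\},\qquad \mathbf S=\mathbb G\mathbf T'.$$
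For every fixed $\mathbb G$, the variable $T_k'$ lies in $[0,1]$ and has mean at most $a_k/20$.

Given $\boldsymbol\Theta$, the summands of $\mathbf S$ are independent. By rotational symmetry, $\mathbb E[\mathbf S|\boldsymbol\Theta]=\lambda\boldsymbol\Theta$ for a constant
$$\lambda\ge\sum\sqrt{d\ell_k}\,\frac{a_kt_k}{20}\ge\frac{d\mathsf B'}{35}.$$
Adding the conditional variances gives
$$\mathbb E\|\mathbf S-\lambda\boldsymbol\Theta\|^2\le\sum d\ell_ka_k=d^2\mathsf B'. \tag{11}$$

*Step 3: room for a dither.* Put $\beta_k=a_k\sqrt{\ell_k}\le1$ and $\beta=\sum\beta_k$. By hypothesis,
$$\beta\ge d\mathsf B'/\sqrt{\mathsf L}\ge d\sqrt{\mathsf B'}\ge2^{12}d .$$
The convex set $\mathcal Z=\{\mathbb G\mathbf y:|y_k|\le a_k\}$ has support function
$$\psi(\boldsymbol\theta)=\sqrt d\sum\beta_k|\mathbf u_k^{\mathsf T}\boldsymbol\theta| .$$
For unit $\boldsymbol\theta$, the Gaussian representation gives $\mathbb E\psi(\boldsymbol\theta)\ge\sqrt{2/\pi}\,\beta\ge3\beta/4$.

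For independent random vectors $\mathbf y_k$, symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|\boldsymbol\theta\|=1}\Big|\sum\big(|\mathbf y_k^{\mathsf T}\boldsymbol\theta|-\mathbb E|\mathbf y_k^{\mathsf T}\boldsymbol\theta|\big)\Big|\le4\Big(\sum\mathbb E\|\mathbf y_k\|^2\Big)^{1/2}.$$
Hence
$$\mathbb E\sup_{\|\boldsymbol\theta\|=1}|\psi(\boldsymbol\theta)-\mathbb E\psi(\boldsymbol\theta)|\le4\sqrt{d\beta}\le\beta/16. \tag{12}$$

*Step 4: choice of the matrix.* By Markov's inequality and a union bound, some realization of $\mathbb G$ satisfies (10), (11) and (12) with their right sides multiplied by $4$. Fix it, and put $\rho=d\sqrt{\mathsf B'}/2$. Then $\psi\ge\beta/2\ge\rho$ on the unit sphere, so $\mathcal Z$ contains the centered ball of radius $\rho$. Also, $\mathbb E\|\mathbf S-\lambda\boldsymbol\Theta\|\le4\rho$.

Let $\mathbf W$ be uniform in that ball and independent of $\boldsymbol\Theta$. Write $\mathbf W=\mathbb G\mathbf T''$ with $|T_k''|\le a_k$, choosing the solution of least norm. Then
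$$T_k=(T_k'+a_k+T_k'')/3$$
lies in $[0,1]$ and has mean at most $a_k$. Moreover, $\mathbb G\mathbf T$ is a translate of $(\mathbf S+\mathbf W)/3$.

Since $\mathbf S$ is now a function of $\boldsymbol\Theta$,
$$\mathsf h(\mathbf S+\mathbf W)=\mathsf h(\mathbf W)+\mathsf I(\boldsymbol\Theta;\mathbf S+\mathbf W)\ge\mathsf h(\mathbf W)+\mathsf h(\lambda\boldsymbol\Theta)-\mathsf h(\lambda\boldsymbol\Theta-\mathbf S-\mathbf W).$$
The last vector has expected norm at most $5\rho$. By (2), its entropy is at most $\mathsf h(\mathbf W)+d\log(5e)$. Using $\omega_d\ge(2/\sqrt d)^d$, we obtain
$$\mathsf h(\mathbb G\mathbf T)\ge\log\omega_d+d\log\frac{\lambda}{15e}\ge d\log\frac{2\sqrt d\,\mathsf B'}{525e}.$$

On the other hand, Jensen's inequality and $\mathbb E\|\mathbb G\check{\mathbf X}\|^2\le4d^2\mathsf B'$ give
$$2\sum_{i=1}^d\log\mathbb E|\mathbf g_i^{\mathsf T}\check{\mathbf X}|^{1/2}\le\frac d2\log(4d\mathsf B').$$
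Substituting both bounds into (7),
$$\Delta(\mathbf X)\ge\frac d2\log\mathsf B'-d\log(525e)-5d\ge\frac d2\log\mathsf B'-13d. \qquad∎$$

## References

[1] R.-H. Chen, L. Li, J. Zhang, W. Zhang, and J. Zhou, "On the capacity of MISO optical intensity channels with per-antenna intensity constraints," arXiv:2111.11637.

[2] R.-H. Chen, L. Li, J.-N. Guo, X. Yang, J. Zhang, and L. Li, "Capacity results for multiple-input multiple-output optical wireless communication with per-antenna intensity constraints," arXiv:2112.02220.

[3] S. M. Moser, L. Wang, and M. Wigger, "Capacity results on multiple-input single-output wireless optical channels," arXiv:1710.09177.

[4] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," *IEEE Trans. Inf. Theory*, vol. 66, pp. 5660–5682, 2020.

[5] A. Chaaban, Z. Rezki, and M.-S. Alouini, "Capacity bounds and high-SNR capacity of MIMO intensity-modulation optical channels," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

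[6] M. Safari and M. Uysal, "Do we really need OSTBCs for free-space optical communication with direct detection?" *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[7] R. Zamir and U. Erez, "A Gaussian input is not too bad," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[8] T. Philosof and R. Zamir, "The cost of uncorrelation and noncooperation in MIMO channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, 1989.

[11] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[12] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

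[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, 2006.

[15] R. Wang and D. P. Woodruff, "Tight bounds for $\ell_p$ oblivious subspace embeddings," arXiv:1801.04414.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
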